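# Estimating the NNI Distance within a Factor $o(\log n)$ Requires Nearly Linear Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattengale, Gottlieb, and Moret showed that the Robinson-Foulds (RF) distance between phylogenetic trees can be estimated from short sketches computed one tree at a time. For binary trees on $n$ taxa, sketches of $O(\log n)$ bits therefore also estimate the nearest neighbor interchange (NNI) distance within a factor $O(\log n)$. We prove that this factor cannot be improved by more than a constant unless the sketches are almost as long as the trees. There is a constant $c>0$ such that estimating the NNI distance within a factor $c\log n$, with probability $2/3$ on every pair of binary trees, requires $\Omega(n/\log^9 n)$ bits of communication. The bound is unconditional, allows interaction and quantum communication, and is optimal up to a polylogarithmic factor. For estimates of this quality, it implies nearly linear lower bounds on query time after separate preprocessing of the trees, on streaming space, and on the dimension of an embedding in any normed space. The proof constructs a random rearrangement that costs only $O(n)$ NNI moves, yet whose output no short protocol can tell apart from an independently chosen tree.

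## 1 Introduction

Distances between phylogenetic trees serve to summarize the large collections that reconstruction methods return. The NNI distance is a natural choice, since it counts the elementary moves made by many search procedures, but computing it is NP-hard [DasGupta et al. (2000)]. The RF metric [Robinson and Foulds (1981)] is the usual substitute. [Pattengale et al. (2007)], who list its role as a lower bound on edit distances among its attractions, made it very cheap to estimate. They map each tree to a short random vector, after which a comparison takes time sublinear in the number $n$ of taxa.

The RF distance can underestimate the NNI distance by a factor $\Theta(\log n)$, and by no more [Li et al. (1996)]. It is natural to try to recover some of this loss within the same scheme. One could record features richer than bipartitions, use another norm, or allow longer vectors, say of length $\sqrt n$.

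In this paper, we show that none of these changes gains more than a constant factor. Two parties, each holding one binary tree, must exchange $\Omega(n/\log^9 n)$ bits to estimate the NNI distance within a factor $c\log n$, for some absolute constant $c>0$. A whole tree can be sent in $O(n\log n)$ bits. The cost of an estimate thus jumps from logarithmic to nearly linear when the approximation factor changes by a constant multiple.

The closest earlier work on NNI concerns algorithms that see both trees. Logarithmic approximation ratios were obtained by [Li et al. (1996)] and [DasGupta et al. (2000)], and in parallel by [Gast and Hauptmann (2012)]. We know of no published lower bound for sketching the NNI distance. For edit distance on strings and permutations, [Andoni and Krauthgamer (2010)] showed that constant communication forces a factor $\Omega(\log n/\log\log n)$, and [Andoni et al. (2010)] showed that a constant factor requires $\Omega(\log n/\log\log n)$ bits. Our bound is nearly linear even at a logarithmic factor.

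Several of our ingredients have precedents. The saving obtained by merging subtrees, sorting them together, and separating them appears in [Li et al. (1996)]. Obtaining independence from unique neighbors in a sparse graph is the idea behind the hash functions of [Siegel (2004)]. In product spaces, summing small low-degree biases and removing high degrees by noise are established techniques [Alon et al. (2003), Haramaty et al. (2018)]. To use them on permutations, up to nearly linear degree, we prove a form of the decomposition of [Efron and Stein (1981)] with bounds in the maximum norm. The underlying decomposition by levels is standard [Filmus et al. (2020)], and related projections are studied by [Cassidy (2023)].

Section 2 fixes terminology. Section 3 develops the analytic tools. Section 4 constructs the hard pairs of trees and proves the lower bound, and Section 5 derives its consequences.

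## 2 Terminology and Definitions

Trees are binary, have distinctly labeled leaves, and are unrooted unless stated otherwise. Logarithms are to base 2, and $n$ is assumed to be sufficiently large.

An *NNI move* exchanges two subtrees attached to opposite ends of an internal edge. We write $NNI(T_1,T_2)$ for the least number of moves that turn $T_1$ into $T_2$. We write $RF(T_1,T_2)$ for half the number of bipartitions that occur in exactly one of the two trees.

**Definition 1.** *A* $D$-estimate *is a number $E$ with $NNI(T_1,T_2)\le E\le D\cdot NNI(T_1,T_2)$. In a* protocol*, Alice holds $T_1$ and Bob holds $T_2$. They share random bits and exchange messages in any number of rounds, and the* cost *is the largest total number of bits sent. The protocol computes a $D$-estimate if, on every pair of trees, Bob outputs one with probability at least $2/3$.*

Sketches of $s$ bits give a protocol of cost $s$, since Alice can send her sketch to Bob.

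We use two facts from [Sleator et al. (1992), Li et al. (1996)]. First, any two trees on $n$ taxa are $O(n\log n)$ moves apart. Second, there is an absolute constant $C_0$ such that, for every tree $T$ and every $m\geq 0$,

$$|\{T' : NNI(T,T')\le m\}|\le 2^{C_0(n+m)}. \tag{1}$$

For comparison with our result, we recall the known upper bound. A move changes one bipartition, so $RF\le NNI$. Applying the diameter bound to each connected component of unshared edges gives $NNI=O(RF\cdot\log n)$. Now give every possible bipartition a random sign, and sum the signs of the bipartitions of each tree. The squared difference of two such sums has mean $2RF$ and variance at most $2(2RF)^2$. By Chebyshev's inequality, a constant number of independent sums gives an $O(\log n)$-estimate. This is the embedding of [Pattengale et al. (2007)] at constant accuracy, and it occupies $O(\log n)$ bits.

The following parameters remain fixed throughout:

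$$K=\lceil\log n\rceil,\qquad L=K^2,\qquad q=\lfloor (n-1)/L\rfloor,\qquad k=\lfloor q/K^6\rfloor .$$

We place taxa in an array with $L$ rows and $q$ columns. The group $G=(S_q)^L$ acts on the cells: $g=(g_1,\dots,g_L)$ sends $(r,b)$ to $(r,g_r(b))$. An element is *diagonal* if all its components are equal, so that it permutes whole columns.

For a function, $\|\cdot\|$ denotes the maximum absolute value. For a linear operator, it denotes the induced norm, which is the largest absolute row sum.

## 3 Theoretical Basis for the Lower Bound

A protocol will give rise to a bounded function on $G$. We split this function into levels. The low levels can be expressed through the motion of a few cells, and the high levels can be removed by a small amount of noise.

### 3.1 Levels and Harmonic Functions

We use standard representation theory of the symmetric group [James and Kerber (1981)]. For a partition $\lambda$ of $q$, let $S^\lambda$ be the corresponding irreducible representation, with dimension $d_\lambda$ and character $\chi_\lambda$. Its *level* is $q-\lambda_1$. The *content* of the box in row $i$ and column $j$ of a partition is $j-i$.

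An irreducible representation of $G$ has a vector of levels $\boldsymbol\ell=(\ell_1,\dots,\ell_L)$, whose sum we denote by $|\boldsymbol\ell|$. Every $p\colon G\to\mathbb R$ is the sum of its orthogonal components

$$p^{\boldsymbol\ell}(h)=\mathbb E_{g\in G}\Big[p(g)\prod_{r=1}^L\ \sum_{\lambda\text{ of level }\ell_r} d_\lambda\,\chi_\lambda(g_rh_r^{-1})\Big]. \tag{2}$$

The component $p^{\mathbf 0}$ is the mean of $p$. We write $p^{>k}$ for the sum of the components with $|\boldsymbol\ell|>k$.

**Definition 2.** *A* configuration *of type $\boldsymbol\ell$ places distinguishable pebbles on distinct cells, with $\ell_r$ prescribed pebbles in row $r$. A function on these configurations is* harmonic *if it sums to zero whenever one pebble ranges over the available cells of its row and all other pebbles stay fixed.*

The group $G$ acts transitively on the configurations of a given type, and this action preserves harmonicity.

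Consider first a single row, with $1\le \ell\le q/3$ pebbles. Configurations are then $\ell$-tuples of distinct elements of $[q]=\{1,\dots,q\}$. The group $S_q$ acts on their entries and $S_\ell$ on their coordinates. Let $H$ be the space of harmonic functions and $\Pi$ the orthogonal projection onto $H$. The complement $H^\perp$ is spanned by the functions that ignore a coordinate. The following description of $H$ is known, and we include a proof for completeness.

**Lemma 1.** *As a representation of $S_q\times S_\ell$, we have $H\cong\bigoplus_{\kappa\vdash\ell}S^{(q-\ell,\kappa)}\otimes S^\kappa$.*

*Proof.* By Pieri's rule, the space of all functions on the tuples is the sum of $S^\lambda\otimes S^\kappa$ over $\lambda\vdash q$ and $\kappa\vdash\ell$ with $\lambda_1\ge\kappa_1\ge\lambda_2\ge\kappa_2\ge\cdots$. Such a $\lambda$ has level at most $\ell$, with equality exactly when $\lambda=(q-\ell,\kappa)$. The same rule for $\ell-1$ shows that $H^\perp$ contains only levels below $\ell$. It remains to show that $H$ contains no such level.

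Otherwise, by the branching rule, some nonzero $\varphi\in H$ is invariant under all permutations that fix a set $Y$ of $\ell-1$ points pointwise. Choose a tuple that maximizes $|\varphi|$, and a coordinate whose entry is outside $Y$. As this coordinate varies, at least $q-2\ell+2$ of its values leave $\varphi$ unchanged, and there are at most $\ell-1$ other values. Harmonicity gives $(q-2\ell+2)\|\varphi\|\le(\ell-1)\|\varphi\|$, which contradicts $q\ge3\ell$. □

We need a bound on $\Pi$ that is only exponential in $\ell$, even when $\ell$ is proportional to $q$.

**Lemma 2.** *We have $\|\Pi\|\le3^\ell$.*

*Proof.* Let $\partial_i$ denote summation over coordinate $i$. Suppose that $\partial_1\varphi=\dots=\partial_{j-1}\varphi=0$. We construct $\varphi'$ with

$$\partial_1\varphi'=\dots=\partial_j\varphi'=0,\qquad \varphi-\varphi'\in H^\perp,\qquad \|\varphi'\|\le3\|\varphi\|.$$

Doing so for $j=1,\dots,\ell$ proves the lemma.

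Fix the last $\ell-j$ coordinates, so that the first $j$ range over a set $\Omega$ of $q-\ell+j$ points. Let $V$ be the space of harmonic functions on $(j-1)$-tuples of distinct points of $\Omega$; for $j=1$ this is $\mathbb R$. For $u\in V$, let $e_iu$ be the function on $j$-tuples that deletes coordinate $i$ and applies $u$.

We have $\partial_ie_iu=(q-\ell+1)u$. For $i'\ne i$, the sum defining $\partial_{i'}e_iu$ is a vanishing sum of values of $u$ with one term missing, namely the term in which coordinate $i'$ takes the entry of coordinate $i$. Hence $\partial_{i'}e_iu$ equals $-u$ with its variables permuted.

Give $V^j$ the norm $\sum_i\|u_i\|$. The map

$$(u_1,\dots,u_j)\longmapsto\Big(\partial_{i'}\sum_i e_iu_i\Big)_{i'\le j}$$

of $V^j$ to itself is $(q-\ell+1)I$ plus an operator of norm at most $j-1$. It is therefore invertible, and its inverse has norm at most $1/(q-2\ell+2)$.

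The vector $(0,\dots,0,\partial_j\varphi)$ lies in $V^j$, because summations commute, and its norm is at most $(q-\ell+1)\|\varphi\|$. Its preimage satisfies

$$\sum_i\|u_i\|\le\frac{q-\ell+1}{q-2\ell+2}\,\|\varphi\|\le2\|\varphi\|.$$

For each choice of the last $\ell-j$ coordinates, set $\varphi'=\varphi-\sum_ie_iu_i$. The $i$th subtracted function ignores coordinate $i$, so $\varphi'$ has all three properties. □

### 3.2 Expanding a Bounded Function

We now return to the whole array. Each low level of a bounded function can be written in terms of harmonic functions of moderate size.

**Theorem 1.** *Let $p\colon G\to[-1,1]$, and let $\ell=|\boldsymbol\ell|\le q/3$. There are harmonic functions $\varphi_a$, indexed by the configurations $a$ of type $\boldsymbol\ell$, such that $\|\varphi_a\|\le4^\ell$ and*

$$p^{\boldsymbol\ell}(h)=\prod_{r=1}^L\binom q{\ell_r}\cdot\mathbb E_a\,\varphi_a(ha)\qquad\text{for all }h\in G.$$

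*Proof.* We first construct an operator for one row with $\ell\geq1$ pebbles. Let $\lambda=(q-\ell,\kappa)$, and let $\kappa'_j$ be the length of column $j$ of $\kappa$. The hook length formula gives

$$z_\kappa:=\frac{d_\lambda}{\binom q\ell d_\kappa}=\prod_{j=1}^{q-\ell}\frac{q-\ell-j+1}{q-\ell-j+1+\kappa'_j}=\prod_{\text{boxes }x\text{ of }\kappa}\Big(1-\frac1{q-\ell+1-\operatorname{content}(x)}\Big).$$

The last equality follows by telescoping down each column.

Let $X_t=\sum_{i<t}(i\ t)$, for $1\le t\le\ell$, act by permuting coordinates. These operators commute. On $S^\kappa$ they have a common eigenbasis, and their eigenvalues on each basis vector are the contents of $\kappa$ in some order [Jucys (1974), Murphy (1981)]. Thus

$$Z=\prod_{t=1}^\ell\Big(I-\big((q-\ell+1)I-X_t\big)^{-1}\Big)$$

acts on $S^\kappa$ as the scalar $z_\kappa$. Since $\|X_t\|\le\ell-1$, each inverse exists and has norm at most $1/(q-2\ell+2)\le1/3$. Lemma 2 now gives $\|Z\Pi\|\le4^\ell$.

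Write $\rho(\sigma)$ for the permutation matrix of $\sigma$ on configurations. By Lemma 1,

$$\binom q\ell\operatorname{tr}\big(Z\Pi\rho(\sigma)\big)=\sum_{\lambda\text{ of level }\ell}d_\lambda\chi_\lambda(\sigma). \tag{3}$$

For the whole array, let $B$ be the tensor product of the operators $Z\Pi$ of the rows, with the factor $1$ for a row without pebbles. Absolute row sums multiply, so $\|B\|\le4^{|\boldsymbol\ell|}$. Define

$$F_a(b)=\mathbb E_g[\,p(g)\mid ga=b\,],\qquad \varphi_a=BF_a.$$

Then $\varphi_a$ is harmonic and $\|\varphi_a\|\le4^{|\boldsymbol\ell|}$. Since $ga$ is uniformly distributed,

$$\mathbb E_a\varphi_a(ha)=\mathbb E_g\Big[p(g)\sum_aB(ha,ga)\Big]=\mathbb E_g\big[p(g)\operatorname{tr}(B\rho(gh^{-1}))\big].$$

The trace factors over the rows, so (2) and (3) complete the proof. □

### 3.3 Removing the High Levels

Define the *noise* $\nu\in G$ as follows. Its components are independent, and each is a product of $\lceil q/K\rceil$ independent steps. A step is the identity with probability $1/2$ and a uniformly random transposition otherwise. Set $(Np)(h)=\mathbb E_\nu\,p(\nu h)$.

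**Definition 3.** *A function $A\colon G\times G\to[0,1]$ is a* $\Lambda$-test *if it is an average of functions of the form $\langle u(x),v(y)\rangle$, where $u$ and $v$ take values in a Euclidean space and $\|u(x)\|_2\,\|v(y)\|_2\le\Lambda$ for all $x,y$.*

The acceptance probability of a protocol of cost $s$ is a $2^s$-test. Indeed, once the random bits are fixed, the accepted pairs form at most $2^s$ disjoint rectangles. We let $u(x)$ and $v(y)$ be the vectors that indicate membership in the sides of these rectangles. The acceptance probability of a quantum protocol that exchanges $s$ qubits, even with prior entanglement, is a $2^{O(s)}$-test [Linial and Shraibman (2009)].

**Lemma 3.** *If $A$ is a $\Lambda$-test and $p(h)=\mathbb E_{x\in G}A(x,hx)$, then $\|(Np)^{>k}\|\le\Lambda e^{-k/(2K)}$.*

*Proof.* Averaging over transpositions acts on $S^\lambda$ as the sum of the contents of $\lambda$ divided by $\binom q2$ [Diaconis and Shahshahani (1981)]. If $\lambda$ has level $\ell$, this scalar is at least $-1$ and at most

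$$\sum_j\binom{\lambda_j}2\Big/\binom q2\le\frac{\lambda_1-1}{q-1}\le1-\frac\ell q.$$

One step thus acts as a scalar in $[0,1-\ell/(2q)]$. It follows that $N$ acts on each irreducible representation with levels $\boldsymbol\ell$ as a scalar in $[0,e^{-|\boldsymbol\ell|/(2K)}]$.

By averaging, we may assume that $A(x,y)=\langle u(x),v(y)\rangle$. Both $N$ and the level projections are linear combinations of left translations. Applying them to each coordinate of $v$, we get

$$(Np)^{>k}(h)=\mathbb E_x\big\langle u(x),(Nv)^{>k}(hx)\big\rangle.$$

By Cauchy-Schwarz and orthogonality, the absolute value is at most

$$(\mathbb E\|u\|_2^2)^{1/2}\,e^{-k/(2K)}\,(\mathbb E\|v\|_2^2)^{1/2}\le\Lambda e^{-k/(2K)}.\qquad\square$$

## 4 A Construction and the Lower Bound

In view of Theorem 1, we want a random element of $G$ that is cheap to realize by NNI moves and that averages harmonic functions almost to zero. We obtain it by alternating random diagonal elements with one carefully chosen fixed element.

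### 4.1 Arrays as Trees

A *stack* of rooted trees $R_1,\dots,R_m$ is the rooted tree $(R_1,(R_2,(\dots,R_m)))$. Name $Lq$ of the taxa by the pairs $(r,b)$, and arrange the remaining $n-Lq\ge1$ taxa in a fixed rooted tree.

**Definition 4.** *For $x\in G$, place taxon $(r,b)$ in cell $(r,x_r(b))$. Make each row a stack of its taxa in column order, and form the stack of the $L$ rows. The tree $T(x)$ is obtained by connecting the root of this stack to the root of the fixed tree.*

The tree $T(x)$ determines the order of every row except for its last two entries. Hence at most $2^L$ elements of $G$ give the same tree.

The next lemma rests on two observations. An array can be transposed in a linear number of moves, and a column can then be moved as a single subtree.

**Lemma 4.** *Suppose that $g\in G$ has at most $K$ distinct components, or that each of its components moves at most $2\lceil q/K\rceil$ points. Then $NNI(T(x),T(gx))=O(n)$ for every $x\in G$.*

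*Proof.* We work on the rooted tree that represents the array; its NNI moves are also moves of the unrooted tree. In a forest of rooted trees, called *pieces*, a *split* deletes the root of a piece, and a *join* puts two pieces under a new root.

Suppose that $m$ splits and joins turn one tree into another, and that the number of pieces stays below an absolute constant. Then the two trees are $O(m)$ NNI moves apart. To see this, assemble each intermediate forest into one tree by arbitrary joins. Two consecutive assembled trees are both built from the pieces of the finer of the two forests. As there are $O(1)$ such pieces, these trees are $O(1)$ moves apart.

Popping or pushing an item takes at most one split or join, even if the item is itself a stack. With a constant number of pieces we can therefore do the following.

1. We can reverse a stack of $m$ items in $O(m)$ operations. At the same cost we can deal it into two prescribed subsequences, or interleave two such subsequences.
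2. We can permute a stack of $m$ items arbitrarily in $O(m\log m)$ operations, by binary radix sort.
3. We can turn a stack of $m$ rows of length $m'$ into the stack of its columns in $O(mm')$ operations. To produce one column, pop each row in turn, move its top item to the column, and push the remainder of the row on a spare stack. Then reverse the spare stack and the column, and push the column on an output stack. After $m'$ repetitions, reverse the output stack.

Under the first hypothesis, treat each distinct component of $g$ in turn. Deal out the rows that use it, transpose them, permute the columns, transpose back, and return the rows to their places. The total cost is $O(KL+Lq+Kq\log q)=O(n)$.

Under the second hypothesis, treat each row in turn. Deal out the entries that move, permute them, and interleave them with the others. This costs $O(q+(q/K)\log q)=O(q)$ per row. □

### 4.2 Choosing the Fixed Element

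Let $\operatorname{col}(a)$ be the number of columns occupied by a configuration $a$. Given $w\in G$, call a column $b$ *degenerate* if $w_1(b),\dots,w_L(b)$ are not all distinct.

**Lemma 5.** *There is a $w\in G$ such that*

1. *$w$ is a product of three elements, each with at most $K$ distinct components;*
2. *at most $L^2$ columns are degenerate; and*
3. *every configuration $a$ with $\ell\le k$ pebbles satisfies $\operatorname{col}(a)+\operatorname{col}(wa)\ge\ell/15$.*

*Proof.* Index the rows by $(i,j)\in\mathbb Z_K^2$. Choose independent uniform permutations $\alpha_i,\beta_i,\gamma_i\in S_q$ for $i\in\mathbb Z_K$, and set

$$w_{(i,j)}=\gamma_j\,\beta_{i+j}\,\alpha_i.$$

Property 1 holds by construction. For distinct rows $r$ and $r'$, some factor of $w_r$ does not occur in $w_{r'}$, so $w_r(b)=w_{r'}(b)$ has probability $1/q$. The expected number of degenerate columns is at most $\binom L2$. Hence property 2 holds with probability at least $1/2$.

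For property 3, form a multigraph on four layers, numbered $0$ to $3$, each a copy of $[q]$. Its edges between successive layers are $b\to\alpha_i(b)$, $b\to\beta_i(b)$, and $b\to\gamma_i(b)$, each labeled by $i$. We claim that, with probability $1-o(1)$,

$$\text{every set of }v\le4k\text{ vertices spans at most }5v/4\text{ edges.}\tag{4}$$

Put $m=\lfloor5v/4\rfloor+1$. An edge is specified by its left end and its label. Any $m$ specified edges all end in a given set of $v$ vertices with probability at most $(v/q)^m$. Since $v/q\le4K^{-6}$, the probability of a violation of size $v$ is at most

$$\binom{4q}v\binom{Kv}m\Big(\frac vq\Big)^m\le\Big(\frac{4eq}v\Big)^v\Big(\frac{eKv}q\Big)^{5v/4}\le\big(O(K^{-1/4})\big)^v.$$

Summing over $v\ge1$ proves the claim. Fix permutations that satisfy both (4) and property 2.

A pebble in row $(i,j)$ traces a path of three edges, labeled $i$, $i+j$, and $j$. Any two of these edges determine the row, and hence the pebble. Let the union of the $\ell$ paths have $E$ edges, and $v_t$ vertices in layer $t$. Then $v_0=\operatorname{col}(a)$ and $v_3=\operatorname{col}(wa)$.

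The three successive edge sets have at least $v_1$, $(v_1+v_2)/2$, and $v_2$ members. By (4),

$$\tfrac32(v_1+v_2)\le E\le\tfrac54(v_0+v_1+v_2+v_3).$$

Thus $v_1+v_2\le5(v_0+v_3)$, and so $E\le\frac{15}2(v_0+v_3)$.

Again by (4), every nonempty subgraph of the union has a vertex of degree at most 2. By deleting such vertices one at a time, we can orient the union so that all outdegrees are at most 2. Charge each path to the one of its two outer edges that meets the tail of its middle edge. An outer edge is charged at most twice, because at most two middle edges leave its inner end and two edges determine a path. Therefore $\ell\le2E\le15(v_0+v_3)$. □

### 4.3 Contracting Harmonic Functions

Fix $w$ as in Lemma 5, and let $f$ be a uniformly random diagonal element. For functions on configurations, define

$$(\Delta\varphi)(a)=\mathbb E_f\,\varphi(fa),\qquad(W\varphi)(a)=\varphi(wa).$$

Both operators preserve harmonicity and have norm at most 1.

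**Theorem 2.** *Let $\varphi$ be a harmonic function on configurations with $\ell$ pebbles, where $1\le\ell\le k$, and put $\theta=2L^2\ell/q$. Then*

$$\|\Delta W\Delta W\Delta\varphi\|\le(81\theta)^{\ell/120}\,\|\varphi\|.$$

*Proof.* Note that $\theta\le2/K^2$, so $81\theta\le1$. Let $\operatorname{lone}(a)$ count the pebbles of $a$ that are alone in their columns. We proceed in three steps.

*Step 1: lone pebbles force cancellation.* We show that

$$|(\Delta\varphi)(a)|\le\theta^{\operatorname{lone}(a)/2}\|\varphi\|.\tag{5}$$

The function $\psi=\Delta\varphi$ is harmonic and invariant under diagonal elements. For each integer $j$, let $M_j$ be the maximum of $|\psi(a)|$ over $\operatorname{lone}(a)\ge j$, or zero if there is no such $a$. Then $M_j\le\|\varphi\|$ for all $j$.

Suppose that $\operatorname{lone}(a)\ge j\ge1$, and slide a lone pebble along its row. At least $q-\ell+1$ positions lie in columns with no other pebble, and by invariance they all give the value $\psi(a)$. There are at most $\ell-1$ other available positions, and each leaves at least $j-2$ lone pebbles. Harmonicity yields

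$$M_j\le\frac{\ell-1}{q-\ell+1}M_{j-2}\le\theta M_{j-2},$$

and (5) follows by induction.

*Step 2: many columns produce many lone pebbles.* We show that

$$|(\Delta W\Delta\varphi)(a)|\le(81\theta)^{\operatorname{col}(a)/4}\|\varphi\|.\tag{6}$$

The left side equals $|\mathbb E_f\psi(wfa)|$. Let $m=\operatorname{col}(a)$. The element $f$ sends the occupied columns to uniformly random distinct columns $b_1,\dots,b_m$.

Say that distinct columns $b$ and $b'$ *conflict* if $w_r(b)=w_{r'}(b')$ for some rows $r$ and $r'$. A column conflicts with at most $L^2$ others. Call an index $j$ *spoiled* if $b_j$ is degenerate or conflicts with another $b_{j'}$. Each unspoiled index contributes at least one lone pebble to $wfa$.

Suppose that at least $m/2$ indices are spoiled. Then there is a set $J$ of at least $m/4$ indices such that each $b_j$ with $j\in J$ is degenerate or conflicts with some $b_{j'}$ with $j'\notin J$. To find $J$, two-color a spanning tree of each nontrivial component of the conflict graph on the indices. Take the larger color class of each, and add the isolated indices whose columns are degenerate.

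For a fixed nonempty $J$, condition on the columns indexed outside $J$. Each remaining column must then fall in a fixed set of size at most $L^2+(\ell-1)L^2=\ell L^2$. Revealing them one at a time bounds the probability by $(\ell L^2/(q-\ell))^{|J|}\le\theta^{|J|}$.

Hence at least $m/2$ indices are spoiled with probability at most $2^m\theta^{m/4}$. Otherwise $\operatorname{lone}(wfa)\ge m/2$, and (5) applies. We obtain

$$|\mathbb E_f\psi(wfa)|\le(2^m+1)\theta^{m/4}\|\varphi\|\le(81\theta)^{m/4}\|\varphi\|.$$

*Step 3: many columns are occupied either before or after $w$.* If $\operatorname{col}(a)\ge\ell/30$, apply (6) to the harmonic function $W\Delta\varphi$. Otherwise, Lemma 5 gives $\operatorname{col}(wfa)\ge\ell/30$ for every diagonal $f$. In that case, apply (6) inside the expectation

$$(\Delta W\Delta W\Delta\varphi)(a)=\mathbb E_f\,(\Delta W\Delta\varphi)(wfa).$$

Both cases give the stated bound. □

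### 4.4 The Lower Bound

Let $h$ be the product of 600 independent copies of $f_3wf_2wf_1$, where $f_1,f_2,f_3$ are independent uniform diagonal elements. Let $\nu$ be the noise, and let $x$ and $y$ be uniform in $G$, with $h,\nu,x,y$ independent. We compare the pair $(x,\nu hx)$ with the pair $(x,y)$. The first gives close trees and the second gives distant trees, but no $\Lambda$-test separates them unless $\Lambda$ is very large.

**Theorem 3.** *There is an absolute constant $C_1$ such that*

1. *$NNI(T(x),T(\nu hx))\le C_1n$ always;*
2. *$NNI(T(x),T(y))>n\log n/(2C_0)$ with probability $1-o(1)$; and*
3. *every $\Lambda$-test $A$ satisfies $\;|\mathbb E A(x,\nu hx)-\mathbb E A(x,y)|\le O(K^{-2})+\Lambda e^{-k/(2K)}$.*

*Proof.* The element $\nu h$ is a product of a constant number of elements covered by Lemma 4. The triangle inequality gives part 1.

For part 2, fix $x$. By (1), the probability that $T(y)$ lies within $m$ moves of $T(x)$ is at most $2^{L+C_0(n+m)}/(q!)^L$. Since $L\log(q!)=(1-o(1))n\log n$, this is $o(1)$ for $m=n\log n/(2C_0)$.

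For part 3, put $p(g)=\mathbb E_xA(x,gx)$ and $P=Np$. The function $P$ takes values in $[0,1]$. Its mean over $G$ is $\mathbb EA(x,y)$, while $\mathbb E_hP(h)=\mathbb EA(x,\nu hx)$. The difference to be bounded is therefore

$$\sum_{1\le|\boldsymbol\ell|\le k}\mathbb E_hP^{\boldsymbol\ell}(h)+\mathbb E_hP^{>k}(h).$$

Lemma 3 bounds the last term by $\Lambda e^{-k/(2K)}$ in absolute value.

Let $\varphi$ be harmonic on configurations with $\ell$ pebbles, where $1\le\ell\le k$. Applying Theorem 2 a total of 600 times gives, for every $a$,

$$|\mathbb E_h\varphi(ha)|\le(162K^4\ell/q)^{5\ell}\|\varphi\|.$$

Now expand each $P^{\boldsymbol\ell}$ by Theorem 1, and use

$$\sum_{|\boldsymbol\ell|=\ell}\ \prod_r\binom q{\ell_r}=\binom{Lq}\ell\le\Big(\frac{eK^2q}\ell\Big)^\ell.$$

The low levels contribute, in absolute value, at most

$$\sum_{\ell=1}^k\Big(\frac{4eK^2q}\ell\Big)^\ell\Big(\frac{162K^4\ell}q\Big)^{5\ell}=\sum_{\ell=1}^k\Big(4e\cdot162^5\,K^{22}(\ell/q)^4\Big)^\ell.$$

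Since $\ell/q\le K^{-6}$, this sum is $O(K^{-2})$. □

Our main result follows.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, every protocol that computes a $(c\log n)$-estimate of the NNI distance between binary trees on $n$ taxa has cost greater than $n/(2\log^9n)$. Every quantum protocol for this task exchanges $\Omega(n/\log^9n)$ qubits, even with prior entanglement.*

*Proof.* Take $c=1/(2C_0C_1)$. Given inputs $x,y\in G$, run the protocol on $T(x)$ and $T(y)$, and accept if the estimate is at most $n\log n/(2C_0)$. Let $A(x,y)$ be the acceptance probability. Parts 1 and 2 of Theorem 3 give

$$\mathbb EA(x,\nu hx)\ge2/3,\qquad\mathbb EA(x,y)\le1/3+o(1).$$

By part 3, $A$ can be a $\Lambda$-test only if $\Lambda\ge\frac14e^{k/(2K)}$. Moreover, $k/K=(1-o(1))\,n/\log^9n$.

For a classical protocol of cost $s$ we may take $\Lambda=2^s$, so $s\ge(\log e-o(1))\,n/(2\log^9n)$. This proves the first claim, since $\log e>1$. For a quantum protocol we may take $\Lambda=2^{O(s)}$, which proves the second. □

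## 5 Consequences

Throughout this section, $c$ is the constant of Theorem 4. Randomized algorithms must succeed with probability at least $2/3$ on every pair of binary trees.

### 5.1 Query Time and Space

The scheme of [Pattengale et al. (2007)] is fast because a comparison reads very little of the data prepared for each tree. For better estimates of the NNI distance, no amount of such preparation suffices.

**Corollary 1.** *Suppose that each tree is preprocessed separately, using shared random bits and unlimited time, into a table of any number of $O(\log n)$-bit words. Any algorithm that computes a $(c\log n)$-estimate from two tables reads $\Omega(n/\log^{10}n)$ words in the worst case.*

*Proof.* Alice and Bob build their own tables, and both simulate the algorithm. Whenever it reads a word, the owner sends the contents of that word. Reading $t$ words thus gives a protocol of cost $O(t\log n)$. □

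**Corollary 2.** *Suppose that an algorithm makes $t$ passes over a description of $T_1$ followed by a description of $T_2$, uses $s$ bits of memory, and computes a $(c\log n)$-estimate. Then $ts=\Omega(n/\log^9n)$.*

*Proof.* The parties send the memory contents each time the input changes hands, which happens $2t-1$ times. □

### 5.2 Other Norms

Replacing the norm in the embedding does not help either, even if the new norm is designed for the purpose and is hard to compute.

**Corollary 3.** *Let $\Phi$ map the binary trees on $n$ taxa into a $d$-dimensional real normed space $X$, and suppose that all pairs satisfy*

$$NNI(T_1,T_2)\le\|\Phi(T_1)-\Phi(T_2)\|_X\le\tfrac c2\log n\cdot NNI(T_1,T_2).$$

*Then $d=\Omega(n/\log^{10}n)$.*

*Proof.* We may assume that $d\le n$ and that some tree maps to the origin. By the diameter bound, all images then have norm at most $n^2$. Auerbach's lemma provides coordinates in which $\|z\|_\infty\le\|z\|_X\le d\|z\|_\infty$ for all $z$.

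Alice sends each coordinate of $\Phi(T_1)$ to within $1/(4d)$, using $O(d\log n)$ bits in all. Bob computes a number $E$ within $1/4$ of $\|\Phi(T_1)-\Phi(T_2)\|_X$. He outputs $0$ if $E<1/2$, and $E+1/4$ otherwise. This is a $(c\log n)$-estimate, so Theorem 4 applies. □

## 6 Conclusion

A sketch of the RF metric with $O(\log n)$ bits estimates the NNI distance between binary trees within a factor $O(\log n)$. We have shown that, in the worst case, sketches of up to $n/(2\log^9n)$ bits improve this factor by at most a constant. The embedding of Pattengale, Gottlieb, and Moret is thus asymptotically optimal for this purpose over almost the entire range of sublinear sizes.

The result is asymptotic: the constant $c$ is small, and we have not optimized the exponent 9. The true cost of a $(c\log n)$-estimate lies between $\Omega(n/\log^9n)$ and $O(n\log n)$ bits. Our bound concerns the information that must pass between the two trees, and it leaves open what a polynomial-time algorithm can achieve by reading both in full.

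## References

[Alon et al. (2003)] Alon, N., Goldreich, O., Mansour, Y., 2003. Almost $k$-wise independence versus $k$-wise independence. Inf. Process. Lett. 88, 107–110.

[Andoni et al. (2010)] Andoni, A., Jayram, T., Pătraşcu, M., 2010. Lower bounds for edit distance and product metrics via Poincaré-type inequalities. In: Proc. 21st ACM-SIAM Symp. Discrete Algs. (SODA'10).

[Andoni and Krauthgamer (2010)] Andoni, A., Krauthgamer, R., 2010. The computational hardness of estimating edit distance. SIAM J. Comput. 39, 2398–2429.

[Cassidy (2023)] Cassidy, E., 2023. Projection formulas and a refinement of Schur-Weyl-Jones duality for symmetric groups. Preprint.

[DasGupta et al. (2000)] DasGupta, B., He, X., Jiang, T., Li, M., Tromp, J., Zhang, L., 2000. On computing the nearest neighbor interchange distance. DIMACS Series in Discrete Math. and Theor. Computer Science 55, 125–143.

[Diaconis and Shahshahani (1981)] Diaconis, P., Shahshahani, M., 1981. Generating a random permutation with random transpositions. Z. Wahrsch. Verw. Gebiete 57, 159–179.

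[Efron and Stein (1981)] Efron, B., Stein, C., 1981. The jackknife estimate of variance. Ann. Statist. 9, 586–596.

[Filmus et al. (2020)] Filmus, Y., Kindler, G., Lifshitz, N., Minzer, D., 2020. Hypercontractivity on the symmetric group. arXiv:2009.05503.

[Gast and Hauptmann (2012)] Gast, M., Hauptmann, M., 2012. Efficient parallel computation of nearest neighbor interchange distances. arXiv:1205.3402.

[James and Kerber (1981)] James, G., Kerber, A., 1981. The Representation Theory of the Symmetric Group. Addison-Wesley.

[Jucys (1974)] Jucys, A., 1974. Symmetric polynomials and the center of the symmetric group ring. Rep. Math. Phys. 5, 107–112.

[Li et al. (1996)] Li, M., Tromp, J., Zhang, L., 1996. On the nearest neighbour interchange distance between evolutionary trees. J. Theor. Biol. 182, 463–467.

[Linial and Shraibman (2009)] Linial, N., Shraibman, A., 2009. Lower bounds in communication complexity based on factorization norms. Random Struct. Algorithms 34, 368–394.

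[Haramaty et al. (2018)] Haramaty, E., Lee, C., Viola, E., 2018. Bounded independence plus noise fools products. SIAM J. Comput. 47, 493–523.

[Murphy (1981)] Murphy, G., 1981. A new construction of Young's seminormal representation of the symmetric groups. J. Algebra 69, 287–297.

[Pattengale et al. (2007)] Pattengale, N., Gottlieb, E., Moret, B., 2007. Efficiently computing the Robinson-Foulds metric. J. Comput. Biol. 14, 724–735.

[Robinson and Foulds (1981)] Robinson, D., Foulds, L., 1981. Comparison of phylogenetic trees. Math. Biosciences 53, 131–147.

[Siegel (2004)] Siegel, A., 2004. On universal classes of extremely random constant-time hash functions. SIAM J. Comput. 33, 505–543.

[Sleator et al. (1992)] Sleator, D., Tarjan, R., Thurston, W., 1992. Short encodings of evolving structures. SIAM J. Discrete Math. 5, 428–450.
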